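# Safety of Reverting Stateful Networks for Any Number of Hosts: A Dichotomy by Write Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of middleboxes should stay safe as hosts are added. Alpernas et al. showed that this is undecidable for their middlebox language AMDL, even when channels are unordered and middleboxes may revert to their initial state. We identify the cause. Call a middlebox *flat* if no single packet changes two table entries whose sets of unnamed hosts are strictly nested. A flat middlebox may still keep relations of any arity, delete from them, and branch on any Boolean combination of queries.

We consider unordered reverting networks with finitely many named hosts, finitely many zones of interchangeable hosts, and a fixed number $w\ge2$ of host fields per packet. For flat middleboxes, safety for every number of hosts is decidable and 2EXPTIME-complete. The decision procedure is an abstract interpretation that runs on only $w$ hosts per zone. It is exact, although the smallest unsafe instance may need triply exponentially many hosts.

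Allowing any one nested pattern of writes, next to writes on a single set of hosts, makes the problem undecidable. So does removing reverts. As a by-product, safety of mono-operational Harrison–Ruzzo–Ullman protection systems remains decidable when commands may test for the absence of rights.

## 1 Introduction

Firewalls, caches and other middleboxes keep tables indexed by hosts and update them as packets pass. An operator usually knows the middlebox programs and the topology, but not how many hosts each subnet will hold. A proof of isolation is therefore most useful if it covers every number of hosts.

Alpernas et al. [1] model middleboxes in a language called AMDL and analyze them by abstract interpretation. They also introduce a semantics in which packets may be reordered and a middlebox may *revert* to its initial state at any time, as it does after a crash. The cost of their analysis grows with the number of hosts. They show that this dependence cannot be removed in general: with unboundedly many hosts, a single reverting middlebox can simulate a Turing machine.

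That simulation uses an ability which many middlebox models do not need. Consider a load balancer that advances a global pointer and, in the same step, pins the current flow to a server. One changed entry mentions no host, and the other mentions two. A learning switch behaves differently. It may read entries about both endpoints of a packet, but it changes only entries about the source. We call the first kind of update *nested*, and a middlebox without nested updates *flat*.

***Safety for Any Number of Hosts.*** We show that nested updates are what separates undecidable from decidable classes of unordered reverting networks, when classes are defined by their patterns of writes. On the decidable side, reading is unrestricted. A flat middlebox can store an arbitrary labelled graph or hypergraph on the hosts, test for the presence and absence of edges, and keep rewriting them.

***Our approach.*** As in [1], we describe a middlebox by what individual packets can see of its state, and we combine two such views at a time. We add one piece of information. A *log* consists of the current view together with the set of changes that the view has undergone, without order or multiplicity. Two logs are combined only if they agree on the hosts being written.

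The main technical step shows that this test loses nothing. Two executions whose logs agree on a set of hosts can be merged into one, although they may have made their changes in different orders and different numbers of times. The merged execution lets one of them advance, rewinds the shared entries with the help of fresh hosts, and then lets the other catch up.

For unordered reverting networks with a fixed number $w\ge 2$ of host fields, our contributions are the following.

- We give an abstract interpretation that decides safety of flat networks for all numbers of hosts at once. It takes doubly exponential time. It takes polynomial time when the numbers of queries per middlebox, named hosts and packet tags are bounded.
- We prove that the problem is 2EXPTIME-hard, even for one middlebox that changes one entry per packet.
- We prove a small model property. An unsafe flat network is already unsafe with triply exponentially many hosts, and three exponentials are necessary.
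- We prove that every nested pattern of writes leads to undecidability when added to writes on a single set of hosts. Without reverts, single-entry writes alone do so.

The same algorithm decides safety of mono-operational protection systems [11] with tests for the absence of rights, a case listed as open in [14].

The proofs are collected in Appendices A and B.

## 2 Middlebox Effects and Their Shapes

This section recalls AMDL, describes the effect of one packet on a middlebox, and defines flatness.

***Packets.*** Fix a width $w\ge2$. There are finite sets $K$ of *named hosts*, $T$ of *tags* and $Z$ of *zones*. The zones are disjoint countably infinite sets of *anonymous hosts*. A packet is a tuple $(h_1,\dots,h_w,\tau)$ of hosts and a tag. The packets (source, destination, type) of [1] have $w=2$.

The *support* $\mathrm{supp}(x)$ of a packet or tuple $x$ is the set of anonymous hosts in it. A *renaming* is a permutation of the anonymous hosts that preserves each zone. A set is *symmetric* if it is closed under renamings. The letters $A,B,S$ denote finite sets of anonymous hosts.

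### 2.1 Syntax and Informal Semantics

An AMDL middlebox stores finitely many relations. When it reads a packet from a port, it nondeterministically picks a guarded command for that port whose guard holds, and executes it atomically.

An *atom* is a field of the packet or a constant from $K\cup T$. A *condition* is a Boolean combination of equalities between atoms and of *queries* "$\bar a$ **in** $r$", where $\bar a$ is a tuple of atoms and $r$ is a relation. We also allow a condition to test the zone of a field. A command is a sequence of actions of three kinds:

- $r(\bar a):=\mathit{cond}$, which inserts or removes a tuple;
- the output of a packet built from atoms;
- **abort**, which signals a safety violation.

Isolation is expressed by a middlebox that aborts on a forbidden packet. Initially the relations hold a given finite list of tuples of constants.

### 2.2 Views and Moves

An *entry* of a middlebox is an expression $r(\bar v)$ obtained by instantiating one of its queries with a packet. Other tuples are never read, so we ignore them. A *state* is a truth assignment to the entries. The initial state $\sigma_I$ is invariant under renamings.

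Let $\mathrm{Ent}(A)$ be the set of entries with support contained in $A$. Note that
$$\mathrm{Ent}(A)\cap\mathrm{Ent}(B)=\mathrm{Ent}(A\cap B).$$
A *view on $A$* is a truth assignment to $\mathrm{Ent}(A)$. We write $s|S$ for the restriction of a state or view $s$ to $\mathrm{Ent}(S)$. If each middlebox has at most $q$ queries and $|A|\le w$, then $\mathrm{Ent}(A)$ has at most
$$b=q\,(|K|+w)^w\,|T|$$
elements. There are then at most $V=2^b$ views on $A$.

A packet with support $B$ reads and changes only $\mathrm{Ent}(B)$, and the packets it causes to be sent have supports contained in $B$. If it can change the view on $B$ from $t$ to $t'\ne t$ without aborting, we say that it induces the *move* $(B,t,t')$.

### 2.3 Flat Middleboxes

**Definition 1 (Shape).** The *shape* of a move $\mu=(B,t,t')$ is the family of sets
$$\mathrm{sh}(\mu)=\{\mathrm{supp}(x) : x\in \mathrm{Ent}(B),\ t(x)\neq t'(x)\}.$$
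A shape is *nested* if one of its members is a proper subset of another. A middlebox is *flat* if none of its moves has a nested shape.

We consider shapes up to the identity of their hosts, so a shape is a nonempty family of subsets of $\{1,\dots,w\}$ up to permutation.

*Example 1.* A middlebox is flat if, in each command, all updates mention the same set of host fields. This covers the session firewall of [1] and the hole-punching firewall and cache proxy of [2]. It also covers a learning switch that replaces the port recorded for a source, and a connection tracker that updates both directions of a flow together.

Changing $r(\mathit{src})$ and $r'(\mathit{dst})$ together is not nested when both hosts are anonymous. It is nested when exactly one of them is named. Changing $r(\mathit{src})$ and $r'(\mathit{src},\mathit{dst})$ together is nested for distinct anonymous hosts. ∎

## 3 Network Semantics

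***Network Topology.*** A network $N$ has a finite set $M$ of middleboxes and a finite set $E$ of directed channels. Each end of a channel is attached either to a middlebox port or to hosts. A channel $e$ that starts at hosts comes with a symmetric set $P_e$ of packets, given by one representative per orbit. An example is "source in the first zone, any destination, any tag". The network is *flat* if all its middleboxes are.

The instance $N(n)$ contains the named hosts and the first $n$ hosts of each zone. Only packets over these hosts are sent in it. The instance $N(\infty)$ contains all hosts.

***Unordered Reverting Semantics.*** We use the semantics of [1]. A configuration assigns a state to each middlebox and a multiset of packets to each channel. Initially all middleboxes are in their initial states and all channels are empty. A run is a finite sequence of events of the following kinds:

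1. a packet of $P_e$ is added to $e$;
2. a middlebox removes a packet from an incoming channel and processes it;
3. a middlebox reverts to its initial state, leaving the channels unchanged.

An event that aborts produces no output and ends the run. An instance is *safe* if no run aborts.

**Definition 2 (Parameterized Safety).** The *parameterized safety problem* asks whether a given network $N$ has $N(n)$ safe for every $n$.

A run mentions finitely many hosts, so this is the same as safety of $N(\infty)$. Our main result classifies the problem by the shapes that middleboxes may use.

**Theorem 1 (Dichotomy).** *Fix $w\ge2$ and a set $\mathcal S$ of shapes that contains all one-member shapes. Consider the unordered reverting networks all of whose moves have shapes in $\mathcal S$. Their parameterized safety problem is*

1. *2EXPTIME-complete if no shape in $\mathcal S$ is nested;*
2. *undecidable otherwise.*

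The upper bound follows from Proposition 1 and Theorems 2 and 3. The lower bounds are Theorems 4(1) and 5(1).

***Sticky Packets.*** Reverts enter the upper bound only through the following quantitative form of a lemma of [1].

**Lemma 1 (Sticky Packets [1]).** *Suppose that for $i=1,\dots,k$ some non-aborting run of length at most $\ell$ ends with $p_i$ on channel $e_i$. Then some non-aborting run of length at most $k(\ell+|M|)$ ends with all these packets pending, counted with multiplicity, and with every middlebox in its initial state.*

## 4 Abstract Interpretation for Unboundedly Many Hosts

We first show why current views alone are not enough, even for flat middleboxes.

*Example 2.* The following middlebox has a global variable `mode`, initially `boot`, and four unary relations. It sends no packets.

```
mode = boot                  =>  mode := L
mode = boot                  =>  mode := R
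mode = L or mode = R         =>  mode := run
mode = L                     =>  left(src)  := true
mode = R                     =>  right(src) := true
mode = run and src in left   =>  gotL(dst)  := true
mode = run and src in right  =>  gotR(dst)  := true
dst in gotL and dst in gotR  =>  abort
```

It is flat. It is also safe, because between two reverts one of `left` and `right` stays empty.

Take three hosts $u,u',v$. In one execution the packet $(u,v)$ sees mode `run` with $u$ in `left`. In another, the packet $(u',v)$ sees mode `run` with $u'$ in `right`. In both, $v$ is in no relation, so the two views agree on all shared entries. An analysis that applies the first packet to the second view adds $v$ to `gotL` there. It then adds $v$ to `gotR` and reports a violation. ∎

The transformer of [1] makes exactly this combination. The completeness theorem of [1] therefore does not hold as stated, and we do not use it. The soundness of that analysis is unaffected.

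### 4.1 Abstract Interpretation over Logs

***Abstract Domain.*** A *log* is a triple $(A,s,G)$, where $|A|\le w$, $s$ is a view on $A$, and $G$ is a set of pairs of distinct views on $A$. It says that the view is now $s$ and that $G$ is the set of changes it has gone through. For $S\subseteq A$ let
$$G|S=\{(x|S,\;y|S) : (x,y)\in G,\ x|S\ne y|S\}.$$
An abstract element is a set of *facts*, and abstract elements are ordered by inclusion. A fact is a packet on a channel, $\mathrm{Pkt}(e,p)$, a log of a middlebox, $\mathrm{Log}_m(A,s,G)$, or the symbol $\mathit{err}$.

***Abstract Transformer.*** Write $s[S\leftarrow t']$ for the view obtained from $s$ by giving the entries with support exactly $S$ their values in $t'$.

**Definition 3.** Let $\mu^\sharp$ be the least set of facts closed under the following rules. In the last two rules, $e$ is a channel into $m$, the packet $p$ is read from $e$, and $B=\mathrm{supp}(p)$.

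- **Init.** Derive $\mathrm{Pkt}(e,p)$ for all $p\in P_e$, and $\mathrm{Log}_m(A,\sigma_I|A,\emptyset)$ for all $m$ and all $|A|\le w$.
- **Output.** Assume $\mathrm{Pkt}(e,p)$ and $\mathrm{Log}_m(B,t,H)$. If $m$ can respond to $p$ in view $t$ by sending $p'$ on $e'$, derive $\mathrm{Pkt}(e',p')$. If it can abort, derive $\mathit{err}$.
- **Update.** Assume $\mathrm{Pkt}(e,p)$, $\mathrm{Log}_m(B,t,H)$ and $\mathrm{Log}_m(A,s,G)$. Suppose that $p$ induces a move $(B,t,t')$ whose shape has a member $S\subseteq A$ with
$$s|S=t|S\qquad\text{and}\qquad G|S=H|S.$$
 Derive $\mathrm{Log}_m(A,s',G\cup\{(s,s')\})$, where $s'=s[S\leftarrow t']$.

In Example 2 the two logs record different changes of `mode`, so Update does not combine them.

***Complexity of the Fixpoint Computation.*** The set $\mu^\sharp$ is symmetric, and in general infinite. It can be computed on a small instance.

**Proposition 1.** *A fact over the hosts of $N(w)$ is in $\mu^\sharp$ if and only if it has a derivation that uses only these hosts. For fixed $w$, all such facts can be computed in time $|N|^{O(1)}\cdot2^{O(4^b)}$.*

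The algorithm computes these facts and checks whether $\mathit{err}$ is among them. Since $b$ is polynomial in $|N|$, it runs in doubly exponential time. For bounded $q$, $|K|$ and $|T|$ it runs in polynomial time, whatever the number of middleboxes, channels and zones.

### 4.2 Soundness and Completeness

**Theorem 2 (Soundness).** *Let $N$ be flat. If a run of $N(\infty)$ puts $p$ on $e$, then $\mathrm{Pkt}(e,p)\in\mu^\sharp$. If a run aborts, then $\mathit{err}\in\mu^\sharp$.*

Runs with FIFO channels or without reverts are special cases of our runs. The analysis is thus sound for flat networks under those semantics too.

Completeness rests on the following lemma about one middlebox. Put
$$D=(w|Z|+1)^w\,V\,2^{V^2}\qquad\text{and}\qquad L=\bigl(2^V(V+2)\bigr)^D.$$

**Lemma 2 (Realization).** *Let $m$ be flat and let $J$ be a symmetric set of packet facts. Suppose that $\mathrm{Log}_m(A,s,G)$ is derivable by Update from $J$ and the initial logs. Then $m$ can go from $\sigma_I$ to a state with view $s$ on $A$ by processing a sequence of at most $L$ packets from $J$.*

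The idea is that a change made once can be made again, because fresh hosts can imitate the hosts that enabled it and wait until they are needed. The view on $S$ can therefore be moved freely inside a strongly connected component of the graph $G|S$, once an execution has traversed that component. Two executions with the same graph visit its components in the same order, so they can be merged one component at a time.

**Theorem 3 (Completeness and Small Model).** *Let $N$ be flat, with $w$ fixed. If $\mathrm{Pkt}(e,p)\in\mu^\sharp$, then some run of $N(\infty)$ puts $p$ on $e$. If $\mathit{err}\in\mu^\sharp$, then $N(n)$ is unsafe for some*
$$n\le 2^{2^{2^{\mathrm{poly}(|N|)}}}.$$

## 5 Lower Bounds and an Application

***Flat Networks.*** Neither the running time nor the small model bound can be improved by an exponential.

**Theorem 4.** *Fix $w\ge2$. Consider unordered reverting networks with one zone and one middlebox, each of whose moves changes a single entry.*

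1. *Their parameterized safety problem is 2EXPTIME-hard.*
2. *For every $k\ge1$ there is such a network of size polynomial in $k$ that has an unsafe instance, but none with fewer than $2^{2^{2^k}-1}$ hosts.*

A host has few bits of state, but over time it can spell out an exponentially long word. The entries of a pair of hosts can compare two such words while they are being spelled.

***Nested Writes and Networks without Reverts.*** Neither flatness nor reverting can be dropped.

**Theorem 5.** *Fix $w\ge2$. Parameterized safety is undecidable for each of the following classes.*

1. *For any fixed nested shape $\Sigma$, the unordered reverting networks with one middlebox whose moves have shape $\Sigma$ or a one-member shape.*
2. *The unordered networks without reverts in which every move changes a single entry.*

A nested write can select a unique partner for a host, which is enough to link hosts into a tape. Without reverts, a packet in flight can serve as a unique token and simulate such a write.

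***Access Control.*** A protection system of Harrison, Ruzzo and Ullman [11] has a matrix of rights and finitely many parameterized commands. A command tests for rights in cells. It then enters or deletes rights, or creates or destroys subjects and objects. The system is *mono-operational* if each command performs one such operation. Safety asks whether, from a given initial matrix, a given right can ever be entered into a cell that does not hold it.

Safety is decidable for mono-operational systems [11, 17]. The known argument identifies created entities with one another, which fails if commands may also test that a right is absent. Li [14] lists this case as an open question, and we know of no earlier answer.

**Corollary 1.** *Safety of mono-operational protection systems whose conditions may test both presence and absence of rights is decidable in doubly exponential time.*

## 6 Concluding Remarks and Related Work

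We have determined which shapes of writes allow unordered reverting networks to be verified for all numbers of hosts. The classification concerns classes of programs, so a particular middlebox with nested writes may still be easy to verify. The results are theoretical, and we have not implemented the analysis.

***Stateful Network Verification.*** The language, the reverting semantics, sticky packets and the idea of a transformer that looks at two packets at a time all come from [1]. So does the first undecidability proof for unboundedly many hosts, which uses several nested shapes. Theorem 5(1) shows that any one suffices. The complexity results of [2] concern a given finite set of hosts. VMN [16] reduces verification to small slices of a network when middleboxes are flow-parallel or origin-agnostic. Flat middleboxes need have neither property, and Theorem 4(2) rules out small slices for them in general.

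***Copycat Arguments.*** Letting fresh processes imitate existing ones is a standard technique. It is used for non-atomic shared memory [8], immediate observation nets [9], and immediate observation protocols with data [4]. Summarizing a run by first writes and strongly connected components appears in [6]. Broadcast networks with registers are decided in [10] by unfolding a run into a tree of single-use helpers, much like our clean scenarios. Those networks become undecidable with two identifiers per message [7]. In all these models, mutable state belongs to individual processes or to a global store. Here it also belongs to overlapping tuples of hosts, which is the case handled by the merging argument of Lemma 5. Replaying executions after crashes also underlies [12].

***Views and Graph Rewriting.*** View abstraction [3] also analyzes a parameterized system through its projections on a few processes, and gains precision by enlarging the projections. We keep their size fixed and add logs. Decidability results for graph rewriting based on well-quasi-orders restrict the graphs or require lossy rules [13]. Flat middleboxes satisfy no such restriction. The tape in the proof of Theorem 5 is built by handshakes, as in network constructors [15].

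## A Proofs of the Upper Bounds

**Proof of Lemma 1.** Execute the $k$ runs one after another, and revert every middlebox after each. Channels are unordered, so each run can process just the packets that it has itself produced. The packets left by earlier runs stay pending. ∎

**Proof of Proposition 1.** Call the anonymous hosts of $N(w)$ the *pool*. The rules are invariant under renamings. We show by induction on derivations that if $F\in\mu^\sharp$ and a renaming $\pi$ maps the hosts of $F$ into the pool, then $\pi F$ is derivable within the pool.

This is clear for Init. For Output, choose a renaming $\pi'$ that agrees with $\pi$ on the hosts of $F$ and maps $B$ into the pool. It exists because $|B|\le w$. Apply the induction hypothesis to both premises with $\pi'$.

For Update, choose $\pi'$ that agrees with $\pi$ on $S$ and maps $B$ into the pool. Rename the log on $A$ by $\pi$ and the other two premises by $\pi'$. The rule relates the two logs only through $\mathrm{Ent}(S)$, so it still applies, and it yields $\pi F$.

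Over the pool there are $R=|E|\,(|K|+w|Z|)^w|T|$ possible packet facts and at most $D$ logs per middlebox. A rule has at most three premises, and testing it amounts to trying each guarded command. Naive iteration thus takes time polynomial in $|N|$, $R$ and $D$. ∎

**Proof of Theorem 2.** Fix a run. Break each move $\mu$ in it into *parts*, one for each $S\in\mathrm{sh}(\mu)$, in any order. The part for $S$ changes the entries with support $S$.

At each moment, the *true log* of $A$ at $m$ consists of the current view on $A$ and the set of changes that parts have made to this view since $m$ last reverted. For $S\subseteq A$, restricting the true log of $A$ gives the true log of $S$. We show by induction that all pending packets, and all true logs with $|A|\le w$, are in $\mu^\sharp$.

Init covers the initial configuration, packets sent by hosts, and reverts. Suppose that $m$ processes a packet with support $B$, and let $(B,t,H)$ be the true log of $B$ just before. Output derives the packets that $m$ sends, or $\mathit{err}$ if it aborts.

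Suppose that $m$ makes the move $(B,t,t')$, and consider its part for $S$. If $S\not\subseteq A$, this part leaves the true log of $A$ unchanged. Otherwise let $(A,s,G)$ be the true log just before the part. By flatness, no earlier part of the same move has its support inside $S$. The true log of $S$ has therefore not changed since the move began. Hence $s|S=t|S$ and $G|S=H|S$, and Update derives the new true log of $A$. ∎

### A.1 Proving Lemma 2

Fix $m$ and $J$. All moves in this subsection are induced at $m$ by packets of $J$, so they form a symmetric set.

A *step* is a pair $(\mu,S)$ with $\mu=(B,t,t')$ and $S\in\mathrm{sh}(\mu)$. Its *hosts* are $B$, its *support* is $S$, and its *helpers* are $B\setminus S$. It is executable when the view on $B$ is $t$. It gives the entries with support $S$ their values in $t'$ and changes nothing else.

A *scenario* is a sequence of steps that is executable from $\sigma_I$. It is *clean for $A$* if the helpers of each step lie outside $A$ and are not hosts of any later step.

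**Lemma 3 (Clean Scenarios).** *If a scenario is clean for $A$, then $m$ can perform the sequence of its underlying moves, and it ends with the same view on $A$.*

*Proof.* Compared with the step $(\mu,S)$, the move $\mu$ also changes entries with other supports $S'\in\mathrm{sh}(\mu)$. By flatness $S'\not\subseteq S$, so $S'$ contains a helper of the step. By induction, the two executions differ only on entries that mention a helper of a past step. No later move reads such an entry, and none lies in $\mathrm{Ent}(A)$. ∎

An *extended scenario* may also contain *replays* of earlier steps. A replay of $((B,t,t'),S)$ has the same effect as that step, but requires only that the view on $S$ be $t|S$. An extended scenario is clean for $A$ if its steps satisfy the condition above and all its replays have supports inside $A$.

**Lemma 4 (Replay).** *Suppose that an extended scenario of length $\ell$ with $k$ replays is clean for $A$. Then some scenario of length at most $2^k\ell$ is clean for $A$ and makes the same sequence of changes to the view on $A$.*

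*Proof.* It suffices to remove the first replay while at most doubling the length. Say it replays $\alpha=((B,t,t'),S)$, so $S\subseteq A$. Let $X$ consist of $A$ and all hosts of the extended scenario. Zones are infinite, so there is a renaming $\pi$ that fixes $S$ pointwise and has $X\cap\pi X=S$. We make two modifications.

- After each step $\beta$ that precedes $\alpha$ and whose support is not contained in $S$, insert $\pi\beta$.
- Replace the replay by $\pi\alpha$.

We claim that up to $\alpha$, after each original step together with its copy if it has one, the state $\sigma$ satisfies $\sigma(\pi x)=\sigma(x)$ for all $x\in\mathrm{Ent}(X)$. This holds initially. A step with support inside $S$ changes only entries fixed by $\pi$, so it preserves the claim. Any other step $\beta$ changes nothing in $\mathrm{Ent}(\pi X)$, so $\pi\beta$ is executable next. The copy changes nothing in $\mathrm{Ent}(X)$ and restores the claim.

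Just before $\alpha$, the view on $\pi B$ is thus $\pi t$. From then until the replay, nothing changes $\mathrm{Ent}(\pi X)\setminus\mathrm{Ent}(S)$. At the replay the view on $S$ is again $t|S$, so the view on $\pi B$ is again $\pi t$. Hence $\pi\alpha$ is executable there, and it has the effect of the replay. The entries in $\mathrm{Ent}(X)$ evolve as before, so all other steps and replays remain executable.

It remains to check cleanliness. A helper of an original step lies in $X\setminus A$, so it is not in $\pi X$ and occurs in no new step. Its image under $\pi$ lies outside $X$, so it is not in $A$ and occurs in no original step. Finally, if a helper of $\pi\beta$ occurred in a later new step $\pi\beta'$, then a helper of $\beta$ would occur in the later step $\beta'$, which is excluded. ∎

A scenario *exhibits* a log $(A,s,G)$ if it ends with view $s$ on $A$ and some of its steps can be marked as follows. The changes that the marked steps make to the view on $A$ must form, in order, a walk from $\sigma_I|A$ to $s$ whose set of edges is exactly $G$. Between two marked steps the view may leave the walk and return to it.

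Such a scenario also exhibits $(S,s|S,G|S)$ for each $S\subseteq A$. To see this, keep only the marks on steps that change the view on $S$.

**Lemma 5 (Merging).** *Consider an application of Update to logs $(A,s,G)$ and $(B,t,H)$, with move $\mu$ and support $S$. Suppose that $\rho$ is clean for $A$ and exhibits the first log, and that $\rho'$ is clean for $B$ and exhibits the second. Then some scenario of length at most $2^V(|\rho|+|\rho'|+V)$ is clean for $A$ and exhibits the derived log.*

*Proof.* Let $X$ consist of $A$ and the hosts of $\rho$. Let $Y$ consist of $B$ and the hosts of $\rho'$. Apply a renaming that fixes $S$ pointwise to $\rho'$, $\mu$ and the second log, so that $X\cap Y=S$. This does not change the derived log.

*Cutting the scenarios.* Let $F=G|S=H|S$, viewed as a directed graph on the views on $S$. The two scenarios give walks $W$ and $W'$ from $\sigma_I|S$ to $s|S=t|S$. Both have edge set $F$.

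Call an edge of $F$ a *bridge* if it lies on no directed cycle of $F$. A walk that used a bridge twice would close a cycle through it. So would two walks that used two bridges in opposite orders. Hence $W$ and $W'$ use each bridge exactly once, and in the same order $f_1,\dots,f_r$. Write
$$\rho=\rho_0\,\alpha_1\,\rho_1\cdots\alpha_r\,\rho_r,\qquad \rho'=\rho'_0\,\alpha'_1\,\rho'_1\cdots\alpha'_r\,\rho'_r,$$
where $\alpha_i$ and $\alpha'_i$ are the marked steps for $f_i$. Put $a_0=\sigma_I|S$, $f_i=(z_{i-1},a_i)$ and $z_r=s|S$. Both $\rho_i$ and $\rho'_i$ take the view on $S$ from $a_i$ to $z_i$.

*Rewinding.* The part of $W$ that is marked in $\rho_i$ uses no bridge. So $a_i$ and $z_i$ lie in one strongly connected component $C_i$ of $F$. The walk $W$ cannot return to $C_i$ after the bridge $f_{i+1}$. The components $C_i$ are therefore distinct, and every edge inside $C_i$ is made by a step of $\rho$ no later than the end of $\rho_i$.

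A step that changes the view on $S$ from $x$ to $y$ has its support inside $S$. It can be replayed whenever the view on $S$ is $x$, and the replay leads to $y$. Let $\eta_i$ be a sequence of such replays along a simple path from $z_i$ to $a_i$ in $C_i$. Together the $\eta_i$ contain fewer than $V$ replays.

*Interleaving.* Consider the sequence
$$\rho_0\,\eta_0\,\rho'_0\;\;\alpha_1\,\rho_1\,\eta_1\,\rho'_1\;\cdots\;\alpha_r\,\rho_r\,\eta_r\,\rho'_r\;\;(\mu,S).$$
We show by induction on $i$ that it is executable up to the start of $\rho_i$, and that two properties hold there. On $\mathrm{Ent}(X)$ the state is as in $\rho$ at the start of $\rho_i$. On $\mathrm{Ent}(Y)$ it is as in $\rho'$ at the start of $\rho'_i$.

This is clear for $i=0$. Given it for $i$, the segment $\rho_i\eta_i$ is executable. It changes only $\mathrm{Ent}(X)$ and returns the view on $S$ to $a_i$. It thus has no net effect on $\mathrm{Ent}(Y)$, and $\rho'_i$ is executable next.

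Likewise, $\eta_i\rho'_i$ changes only $\mathrm{Ent}(Y)$ and returns the view on $S$ to $z_i$. It thus has no net effect on $\mathrm{Ent}(X)$. If $i<r$, then $\alpha_{i+1}$ is executable next. This step changes only $\mathrm{Ent}(S)$, and does so exactly as $\alpha'_{i+1}$ does. This completes the induction.

By the same argument for $i=r$, after $\rho'_r$ the view on $A$ is $s$ and the view on $B$ is $t$. The last step is therefore executable, and it changes $s$ to $s'$. Keep the marks of $\rho$ for the log on $A$, and mark the last step. The resulting walk has edge set $G\cup\{(s,s')\}$.

The helpers of steps from $\rho$ lie in $X\setminus A$, which is disjoint from $Y$. The helpers of steps from $\rho'$ lie in $Y\setminus B$, which is disjoint from $X\cup B$. The helpers of the last step lie outside $X$. So the extended scenario is clean for $A$. Its length is at most $|\rho|+|\rho'|+V$, and Lemma 4 removes the replays. ∎

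**Proof of Lemma 2.** The logs with derivations of height at most $d$ form a symmetric set, and there are at most $D$ orbits of logs. Every derivable log therefore has a derivation of height at most $D$.

An initial log is exhibited by the empty scenario. Put $c=2^V(V+2)$, so that $2^V(2c^d+V)\le c^{d+1}$. By Lemma 5 and induction, a log on $A$ with a derivation of height at most $d$ is exhibited by a scenario that is clean for $A$ and has length at most $c^d$. Lemma 3 turns this scenario into an execution of $m$. ∎

**Proof of Theorem 3.** Let $J_0$ be the set of initial packet facts. Let $J_{k+1}$ extend $J_k$ by the packet facts that one application of Output derives from $J_k$ and the logs derivable from $J_k$. These sets are symmetric, so they stabilize by $k=R$, with $R$ as in the proof of Proposition 1. The packet facts of $\mu^\sharp$ are exactly $J_R$. If $\mathit{err}\in\mu^\sharp$, it follows from $J_R$ and its logs by one more application of Output.

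Put $\ell_0=1$ and $\ell_{k+1}=(L+1)(\ell_k+|M|+1)$. We claim that every packet of $J_k$ is put on its channel by a non-aborting run of length at most $\ell_k$. This is clear for $k=0$.

Suppose that Output is applied at $m$ to a packet $p$ of $J_k$ and a log $(B,t,H)$ derivable from $J_k$. By Lemma 2, at most $L$ packets of $J_k$ drive $m$ from $\sigma_I$ to view $t$ on $B$. By Lemma 1, we can make these packets and $p$ pending together, with $m$ in state $\sigma_I$. Now let $m$ process them in order, with $p$ last. This run has length at most $\ell_{k+1}$, and it produces the derived packet or aborts, as the rule prescribes.

This proves the claim. If $\mathit{err}\in\mu^\sharp$, it also gives an aborting run of length at most
$$\ell_{R+1}\le\bigl((L+1)(|M|+2)\bigr)^{R+1}.$$
That run mentions at most $n=w\,\ell_{R+1}$ anonymous hosts, so a renaming turns it into a run of $N(n)$. Since $V$ is exponential and $D$ is doubly exponential in a polynomial of $|N|$, the bound follows. ∎

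## B Proofs of the Lower Bounds and the Application

Unless stated otherwise, the networks below have one zone, no named hosts, one tag, and one middlebox that sends nothing. The hosts may send any packet with $w$ distinct hosts. A revert then only restarts the middlebox, so it does not affect safety.

We describe programs by *rules*. A rule has a guard and either aborts or assigns constants to entries. Variables with finite ranges are encoded in binary, with the initial value encoded by zeros. Incrementing a counter takes one rule per carry position. We write $x,y$ for the first two hosts of the packet.

**Lemma 6 (Single Entries).** *Consider a program whose rules mention only $x,y$ and in which each rule assigns to entries of one support. In polynomial time it can be turned into a program that changes one entry per move and has the same safe instances.*

*Proof.* For each assigning rule $r$, let $\bar u$ list the variables of the support it writes, and add a relation $\mathit{lock}_r(\bar u)$. Call $x,y$ *free* if no lock entry with support inside $\{x,y\}$ is set. Replace $r$ by the following rules.

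1. If $x,y$ are free and the guard of $r$ holds, set $\mathit{lock}_r(\bar u)$.
2. If $\mathit{lock}_r(\bar u)$ is set, perform any one assignment of $r$.
3. If $\mathit{lock}_r(\bar u)$ is set and all assignments of $r$ hold, clear the lock.

Aborting rules also require that $x,y$ be free.

The new program can simulate the old one. Conversely, at most one lock per support is set at any time. Map each state of the new program to the state obtained by completing the assignments of all locked rules. Under this map, rule 1 performs $r$, because its guard reads only unlocked supports. Rules 2 and 3 do nothing, and an abort is an abort of the old program. ∎

**Proof of Theorem 4.** By Lemma 6 it suffices to give programs in which each rule writes one support.

*Spelling words.* Let $\ell=2^k$ and let $\Gamma$ be a fixed alphabet. Suppose we are given a constant number of deterministic finite automata of size polynomial in $k$. Some read one word over $\Gamma$, and the others read two words letter by letter in parallel.

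Each host $x$ has a position $\mathit{pos}(x)\in\{0,\dots,\ell\}$, a current letter, and a state of each one-word automaton. If $\mathit{pos}(x)<\ell$, a rule increments it, chooses a new letter, and advances these automata on that letter.

For each two-word automaton, each pair $(x,y)$ has a counter $\mathit{cnt}(x,y)\in\{0,\dots,\ell\}$ and a state of that automaton. If
$$\mathit{pos}(x)=\mathit{pos}(y)=\mathit{cnt}(x,y)+1,$$
a rule increments the counter and advances the automaton on the two current letters. This guard is a Boolean formula of size polynomial in $k$.

A property of a host or a pair is *verified* when the position or counter equals $\ell$ and the automaton accepts. Positions only increase, so each host spells at most one word, and every verified property is true of the words spelled. Conversely, finitely many hosts can spell any chosen words in lockstep, so that all true properties become verified.

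*Part 1.* By [5], 2EXPTIME equals alternating exponential space. Fix an alternating exponential-space machine for a 2EXPTIME-complete language, in which every non-final configuration has two successors. On a given input its configurations are words of length $\ell=2^k$, with $k$ polynomial in the input length. Automata of polynomial size recognize the initial, accepting, existential and universal configurations, and the two successor relations.

Add flags $\mathit{win}_1(x)$ and $\mathit{win}_2(x)$. Call $x$ *winning* if one of the following holds:

- it is verified accepting;
- it is verified existential and has at least one flag;
- it is verified universal and has both flags.

A rule sets $\mathit{win}_j(x)$ if $y$ is winning and is verified to be the $j$-th successor of $x$. The middlebox aborts on a winning host that is verified initial.

By induction along a run, the word of a winning host has an accepting computation tree. Conversely, given a finite accepting tree for the input, use one host per node, spell all configurations, and set the flags from the leaves upwards. So some instance is unsafe exactly when the machine accepts. Since 2EXPTIME is closed under complement, the claim follows.

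*Part 2.* Take $\Gamma=\{0,1\}$ and read the word of $x$ as a number $\nu(x)<2^\ell$. Automata verify $\nu(x)=0$, $\nu(x)=2^\ell-1$ and $\nu(x)=\nu(y)+1$.

Each host also has a phase in $\{0,1,2,3\}$, which may be increased by one at any time. For $j=1,2$, each pair has a variable $\mathit{in}_j(x,y)\in\{0,1,2\}$. It may go from 0 to 1 when $x$ has phase $j$ and $y$ has phase 0. It may go from 1 to 2 when $x$ has phase $j$ and $y$ has phase 3.

Let $I(y)$ be the set of times at which $y$ has phase 1 or 2. If $\mathit{in}_j(x,y)=2$, then $I(y)$ is nonempty and $x$ has phase $j$ throughout $I(y)$.

Now call $x$ *winning* if $\nu(x)=0$ is verified or $x$ has both flags. A rule sets $\mathit{win}_j(x)$ if $y$ is winning, $\nu(x)=\nu(y)+1$ is verified, and $\mathit{in}_j(x,y)=2$. The middlebox aborts on a winning host for which $\nu(x)=2^\ell-1$ is verified.

In an aborting run, unfolding the reasons for the flags gives a complete binary tree of depth $2^\ell-1$ labelled by hosts. Take two different leaves. The set $I$ of one lies within phase 1 of their last common ancestor, and that of the other lies within its phase 2. These sets are nonempty and disjoint, so the two leaves carry different hosts. The run thus uses at least $2^{2^\ell-1}$ hosts.

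An aborting run exists. Use one host per node of that tree, spell the heights, advance the phases in depth-first order while updating the variables $\mathit{in}_j$, and then set the flags. ∎

**Proof of Theorem 5.** We reduce from halting on the empty input for deterministic Turing machines with a one-way infinite tape.

*The tape program.* For $1\le i<j\le w$ we define a program $\Pi_{i,j}$. A *node* is an $i$-tuple of distinct hosts. A *link* is a $j$-tuple $(h_1,\dots,h_j)$ of distinct hosts. Its left end is the node $(h_1,\dots,h_{i-1},h_i)$, and its right end is the node $(h_1,\dots,h_{i-1},h_{i+1})$.

A node is either *unused* or a *cell*. A cell has a tape symbol and a bit *extended*, and may hold the head with a control state. A link is *unused*, *offered* or *idle*, or it carries a control state and a direction. Initially everything is unused. The rules are as follows.

1. An unused node becomes a blank cell that holds the head in the initial control state.
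2. If a link is unused and its left end is a cell that is not extended, the link becomes offered and the cell becomes extended.
3. If a link is offered and its right end is unused, the link becomes idle and the right end becomes a blank cell without the head.
4. Suppose a cell holds the head, the machine is to move right, and the cell is the left end of an idle link. The cell writes the new symbol and gives up the head, and the link takes the new control state and the direction. Moving left is symmetric.
5. If a link carries a control state and its end in the given direction is a cell without the head, that cell takes the head in that state and the link becomes idle.
6. If a cell holds the head in the halting state, abort.

New cells are not extended. By rule 2, each cell is the left end of at most one used link. By rule 3, a cell is attached as a right end only at the moment it is created. The links that have passed rule 3 therefore join the cells into disjoint paths, each starting at a cell created by rule 1.

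Each path carries exactly one head and simulates the machine on an initial segment of the tape. With enough hosts a path can be made as long as desired. So some instance is unsafe exactly when the machine halts.

Rule 1 changes one support. Each of rules 2–5 changes exactly two supports, which are nested and have sizes $i$ and $j$.

*The empty support.* For $1\le j\le w$, the program $\Pi_{0,j}$ simulates $\Pi_{1,2}$ under a global lock variable $g$, initially *free*. Regard each rule $r$ of $\Pi_{1,2}$ as a rule on $x,y$. Aborting requires that $g$ be free.

For $j\ge2$ we use a $j$-ary relation $\mathit{own}$ on the first $j$ hosts $\bar h$ of the packet.

- If $g$ is free, $\mathit{own}(\bar h)$ is unset and the guard of $r$ holds, set $g:=r$ and set $\mathit{own}(\bar h)$.
- If $g=r$ and $\mathit{own}(\bar h)$ is set, perform any one assignment of $r$.
- If $g=r$, $\mathit{own}(\bar h)$ is set and all assignments of $r$ hold, free $g$ and clear $\mathit{own}(\bar h)$.

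For $j=1$ we use unary relations $\mathit{own}_1,\mathit{own}_2$ and an extra value *half* of $g$. Each flag is set only when unset and cleared only when set.

- Change $g$ from free to half while setting $\mathit{own}_1(x)$, or from half to free while clearing it.
- If $\mathit{own}_1(x)$ and the guard of $r$ hold, change $g$ from half to $r$ while setting $\mathit{own}_2(y)$.
- If $g=r$, $\mathit{own}_1(x)$ and $\mathit{own}_2(y)$ hold, perform any one assignment of $r$. If moreover all assignments hold, change $g$ to half while clearing $\mathit{own}_2(y)$.

In both cases, while $g=r$ the flags identify a unique pair $(x,y)$. The rules of $\Pi_{1,2}$ are thus executed one at a time and to completion. Every move changes either one entry or exactly two supports, of sizes $0$ and $j$.

*Part 1.* Let $S\subsetneq S'$ be members of $\Sigma$, and take $\Pi_{|S|,|S'|}$. For each rule that changes two supports, identify $\{1,\dots,w\}$ with the host fields so that these supports are $S$ and $S'$. For every other member of $\Sigma$, let the rule also flip an entry with that support in a dummy relation that no guard reads. Every move now has shape $\Sigma$ or a one-member shape, and safety is unchanged.

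*Part 2.* Connect the middlebox to a stateless middlebox that returns every packet. Add a nullary relation $\mathit{busy}$, and tags $(r,a)$ that hosts do not send, where $r$ is a rule of $\Pi_{1,2}$ and $a$ is an index.

On a host packet, if $\mathit{busy}$ is unset and the guard of $r$ holds, the middlebox sets $\mathit{busy}$ and sends the packet out with tag $(r,1)$. When a packet returns with tag $(r,a)$, the middlebox performs the $a$-th assignment of $r$ and sends it out with tag $(r,a+1)$. If no assignment is left, it clears $\mathit{busy}$ and sends nothing. Aborting requires that $\mathit{busy}$ be unset.

Every move changes one entry. Without reverts, exactly one tagged packet is in flight while $\mathit{busy}$ is set, and none otherwise. The network therefore simulates $\Pi_{1,2}$ exactly. ∎

**Proof of Corollary 1.** Commands mention no particular entity, and a created entity starts with no rights in its row or column. We may thus assume that names are never reused.

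Let the initial entities be the named hosts, and let one zone supply the new ones. Use a binary relation for each right. Give each host a status: *unborn*, *subject*, *object* or *destroyed*. Let $w\ge2$ bound the number of parameters of a command, and let the hosts send all packets to one middlebox.

Each command becomes a rule whose parameters are the packet fields. Its guard evaluates the condition and the precondition of the operation, treating a stored right as present only if its row and column currently exist. Creation and destruction change only the status of one host. Entering or deleting a right changes one entry. The middlebox is therefore flat. It aborts when a command can enter the given right into a cell that lacks it. Some instance is then unsafe exactly when the protection system is.

Here $w$ is part of the input. The derivability claim of Proposition 1 and the soundness and completeness arguments do not use that $w$ is fixed. The instance $N(w)$ has exponentially many packets and sets $A$. All relations have arity at most two, so $|\mathrm{Ent}(A)|$ is polynomial for $|A|\le w$. The number of facts over $N(w)$ is thus doubly exponential, and so is the running time. ∎
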